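# A Weyl law for the Karhunen–Loève truncation error of discontinuous fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the exact asymptotics of the Karhunen–Loève (KL) truncation error $\|T-T_M\|$ for bounded functions $T(x,y)$ of bounded variation. For two scalar variables no other assumption is needed. The quantity $M^{1/2}\|T-T_M\|$ converges, its limit is given by a formula involving only the jumps of $T$, and it is positive exactly when the jumps oblique to the axes have positive length. The same law holds for time-dependent fields in any space dimension, provided that instantaneous jumps occur only on a null set of times. This covers every bounded BV weak solution of a system of conservation laws with Lipschitz flux. An example in three space dimensions shows that the proviso cannot be dropped. The constant is not local: it involves Gram matrices coupling the times at which fronts occupy the same place. When $2\le d=\dim x\le\dim y$ and the jumps lie on countably many smooth hypersurfaces, we prove that $M^{1/(2d)}\|T-T_M\|$ converges, characterize the positivity of the limit and give a sharp upper bound for it.

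*Keywords:* Karhunen–Loève decomposition; Proper Orthogonal Decomposition; Bounded variation; Weyl asymptotics; Kolmogorov barrier

## 1. Introduction

The cost of a reduced model depends on the number of modes needed to represent a field. The Karhunen–Loève expansion, also called Proper Orthogonal Decomposition (POD), gives the best approximation $T_M$ of a function $T(x,y)$ by a sum of $M$ separated products. One would like to read the size of $T-T_M$ from the field itself.

Upper bounds in terms of smoothness are found in [1–4]. Azaïez and Ben Belgacem [1] stressed that smoothness alone does not decide the matter. In their examples, corner singularities and rough separated sources are harmless, whereas a source concentrated on a diagonal causes algebraic decay. They regarded an analysis of general functions as beyond reach. The role of alignment with the axes is also discussed in [5].

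The slow decay caused by moving discontinuities is known as the Kolmogorov barrier (see the survey [6]). For planar BV functions, the upper bound $O(M^{-1/2})$ follows from [7]. Lower bounds on widths were proved for particular advection, wave and Burgers problems in [8–10], and for "sharply convective" classes in [11]. Exact widths for linear transport are given in [12]. In spectral theory, asymptotic formulas are classical for kernels with a homogeneous singularity on the diagonal [13]. To our knowledge, no asymptotic law was available for a general jump set, which may be dense and may return to the same place infinitely often.

We establish such a law. In its simplest form it concerns a bounded BV field whose fronts $\Gamma_t$ have finite normal speed $V$ and do not overlap at different times, and it reads

$$\lim_{M\to\infty}\sqrt M\,\|T-T_M\|=\frac1\pi\int\Big(\int_{\Gamma_t}[T]^2\,V\Big)^{1/2}dt .$$

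When fronts overlap, the inner integral is replaced by a Gram matrix, possibly infinite. The absolutely continuous and Cantor parts of the gradient do not contribute.

Several tools are borrowed. The detection of jumps by quadratic increments goes back to Wiener [14] (see [15] in several dimensions). The stability of spectral asymptotics is used as in [13]. Localization of the trace of a Fourier integral operator on its fixed points is a familiar principle (see [16]), and the trace of Section 4 is that of Feldman and Moore [17].

Section 2 states the results and Section 3 reduces them to model fields. Section 4 treats time-dependent fields and Section 5 treats several parameters. Section 6 contains applications and the counterexample. A continuity property of Gram matrices is proved in the Appendix.

*Notation*—The sets $X\subset\mathbb R^d$ and $Y\subset\mathbb R^s$, with $d\le s$, are bounded, open and Lipschitz, and $X$ is an interval if $d=1$. We write $\mathcal B$ for the real space $BV\cap L^\infty(X\times Y)$. Hausdorff measures are denoted by $\mathcal H^k$, and $\mathcal H=\mathcal H^{d+s-1}$. Coverings of jump sets are understood up to $\mathcal H$-null sets.

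## 2. Karhunen–Loève expansion of BV functions

Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of the operator $(B\varphi)(y)=\int_XT(x,y)\varphi(x)\,dx$. The KL-approximation $T_M$ minimizes the $L^2$-error among functions of rank at most $M$, and

$$\|T-T_M\|^2=\sum_{m>M}\sigma_m^2. \tag{1}$$

We shall use the standard inequalities

$$\sigma_{m+n-1}(A+A')\le\sigma_m(A)+\sigma_n(A'),\qquad \sigma_{m+n-1}(AA')\le\sigma_m(A)\sigma_n(A'). \tag{2}$$

**Lemma 2.1.** *Let $a>0$. Assume that $m^a\sigma_m(S_n)\to\kappa_n<\infty$ for each $n$, and that $\delta_n=\limsup_m m^a\sigma_m(T-S_n)\to0$. Then $m^a\sigma_m(T)$ and $\kappa_n$ converge to the same finite limit.*

**Proof.** Let $L^\pm$ be the upper and lower limits of $m^a\sigma_m(T)$. For $0<\vartheta<1$, (2) gives

$$L^+\le(1-\vartheta)^{-a}\kappa_n+\vartheta^{-a}\delta_n,\qquad \kappa_n\le(1-\vartheta)^{-a}L^-+\vartheta^{-a}\delta_n .$$

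Let $n\to\infty$ and then $\vartheta\to0$. ■

Let $T\in\mathcal B$. By the Federer–Vol'pert theorem [18, Theorem 3.78], its jump set $J_T$ is covered by countably many $C^1$ hypersurfaces. It has a unit normal $\nu=(\nu_x,\nu_y)$, and the jump $[T]$ in the direction $\nu$ is $\mathcal H$-integrable. The *oblique part* $J^o_T$ is the subset where $\nu_x\ne0$ and $\nu_y\neq0$. Consider the following property.

> **(N)** There is a Lebesgue null set $N\subset\mathbb R^d$ such that $x\in N$ at $\mathcal H$-almost every jump point where $\nu_y=0$.

When $x$ is time, these points are the instantaneous jumps.

**Definition 2.2.** If $d=1$, a function $T\in\mathcal B$ is *admissible* when it satisfies (N). If $d\ge2$, it is admissible when $J_T$ is covered by countably many $C^\infty$ hypersurfaces.

By Sard's theorem, (N) holds in the second case too. By its one-dimensional $C^1$ version, every $T\in\mathcal B$ is admissible when $d=s=1$.

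An oblique point of a hypersurface $\{\Phi=0\}$ is called *active* if

$$\operatorname{rank}\begin{pmatrix}0&(\nabla_y\Phi)^T\\ \nabla_x\Phi&\nabla_x\nabla_y\Phi\end{pmatrix}=d+1. \tag{3}$$

For $s=d$ this is the rotational curvature condition of [19]. For $d=1$ all oblique points are active, and no second derivative is needed. Let $J^*$ be the active part of $J_T$. Up to a null set it does not depend on the covering, because two smooth hypersurfaces have infinite order contact at almost every common point.

Condition (3) says that $(x,y)\mapsto(x,\nu_x/|\nu_x|)$ is a submersion on the hypersurface. Hence there is a density $q\in L^1(X\times\mathbb S^{d-1})$ such that, for all continuous $\varphi$,

$$\int\varphi\,q\,dx\,de=\sum_\pm\int_{J^*}\varphi\Big(x,\pm\frac{\nu_x}{|\nu_x|}\Big)[T]^2|\nu_x|\,d\mathcal H .$$

Finally, consider a countable family of hypersurfaces made of active points, of class $C^\infty$ (or $C^1$ if $d=1$). Two points $(x,e)$ and $(x',e')$ with $x\ne x'$ are *echoes* if the following holds for a set of $y$ of positive $\mathcal H^{s-d}$ measure: members of the family pass through $(x,y)$ and $(x',y)$, with normals satisfying $\nu_x\parallel e$, $\nu'_x\parallel e'$ and $\nu_y\parallel\nu_y'$. The family is *echo-free* if almost every $(x,e)$ has no echo.

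**Theorem 2.3.** *Let $T$ be admissible. There is a finite $\kappa\geq 0$ such that*

$$\lim_{m\to\infty}m^{\frac12+\frac1{2d}}\sigma_m=\kappa,\qquad \lim_{M\to\infty}M^{\frac1{2d}}\|T-T_M\|=\sqrt d\,\kappa .$$

*The constant depends only on $J^*$ and the jumps across it. It is positive if and only if $\mathcal H(J^*)>0$. Moreover,*

$$\kappa\le\frac1{2\pi}\Big(\frac1d\int_{X\times\mathbb S^{d-1}}q^{\frac d{d+1}}\,dx\,de\Big)^{\frac{d+1}{2d}}, \tag{4}$$

*with equality if $J^*$ is covered by an echo-free family.*

When $d=1$ we compute the constant in all cases, and we also allow jumps of a derivative. Write $t$ for $x$. For an admissible $U$, orient $J_U^o$ by $\nu_t>0$ and set

$$\Gamma_t=\{y:(t,y)\in J_U^o\},\qquad V=\frac{\nu_t}{|\nu_y|},\qquad g_t=[U]\sqrt V\,1_{\Gamma_t}\in L^2(Y,\mathcal H^{s-1}).$$

Two times are *linked* if $\mathcal H^{s-1}(\Gamma_t\cap\Gamma_{t'})>0$. After a null set of times is discarded, let $[t]$ consist of $t$ and the times reached from it by chains of links. Lemma 4.1 shows that each $r\in[t]$ equals $\psi(t)$, where $\psi$ belongs to a fixed countable family of local $C^1$ diffeomorphisms, and that the rate $\dot r=|\psi'(t)|$ is well defined.

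**Theorem 2.4.** *Let $d=1$ and $T\in L^2(X\times Y)$. Assume that $U=\partial_t^kT$ is admissible for an integer $k\ge0$. For finite sets $E$ with $t\in E\subset[t]$, define the Gram matrices*

$$\mathcal G_{t,E}=\big((\dot r\,\dot r')^{k+1}\langle g_r,g_{r'}\rangle\big)_{r,r'\in E}.$$

*Then $m^{k+1}\sigma_m(T)\to\Theta^{k+1}$, where*

$$\Theta=\frac1\pi\int_X\inf_E\Big(\mathcal G_{t,E}^{\,1/(2k+2)}\Big)_{tt}\,dt. \tag{5}$$

*The power is taken in the matrix sense. One has $\Theta>0$ if and only if $\mathcal H(J_U^o)>0$.*

**Remark 2.1.** For $d=s=1$, the sequence $m\sigma_m$ converges even for unbounded $T\in BV$. Indeed, by [7], $M$ Haar functions approximate any $U\in BV$ within $CM^{-1/2}\|U\|_{BV}$. Each has rank one, so $m\sigma_m(U)\le C\|U\|_{BV}$. The truncations of $T$ converge in $BV$, and Lemma 2.1 applies.

## 3. Truncation error and model fields

Enclose $X$ in a cube, taken equal to $X$ if $d=1$, and identify opposite faces to obtain a torus $\mathbb T$. Extend all functions by zero to $\mathbb T\times\mathbb R^s$. The new jumps have $\nu_x=0$ or lie over $\partial X$, so neither $J^o$ nor (N) is affected. Put

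$$\rho(U)=\limsup_m m^{\frac12+\frac1{2d}}\sigma_m(U),\qquad \mathcal E(U)=\int_{J^o_U}[U]^2|\nu_x|\,d\mathcal H .$$

By (2), $\rho(U+U')\le C(\rho(U)+\rho(U'))$.

### 3.1. Negligible contributions

**Lemma 3.1.** *Let $U\in\mathcal B$ and $I_vU=U(\cdot+v,\cdot)-U$. Then $\|I_vU\|^2\le C_U|v|$ and*

$$\lim_{h\to0^+}h^{-1}\|I_{hv}U\|^2=\int_{J_U}[U]^2|\nu_x\cdot v|\,d\mathcal H .$$

**Proof.** A quadratic partition of unity reduces the claim to compactly supported functions on Euclidean space. For a function $u$ of one variable,

$$h^{-1}\int|u(r+h)-u(r)|^2dr=\iint\Big(1-\frac{|r-r'|}h\Big)_+du(r)\,du(r').$$

This tends to the sum of the squared jumps and is bounded by $2\|u\|_\infty\operatorname{Var}u$. The restrictions of $U$ to lines parallel to $(v,0)$ have integrable total variation, and on almost every line their jumps are those of $U$ [18, Section 3.11]. Dominated convergence and the area formula conclude the proof. ■

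Consequently, averaging $U$ in $x$ over cubes of side $h$, or removing its frequencies $|\xi|>1/h$, produces a squared error at most

$$C\int_{[-1,1]^d}\|I_{hv}U\|^2dv\le Ch\Big(\int_{J_U}[U]^2|\nu_x|\,d\mathcal H+o(1)\Big). \tag{6}$$

Also, $M\sigma_{2M}^2\le\|U-U_M\|^2$. Thus, if for small $h$ there are approximations of rank at most $ah^{-d}$ and squared error at most $bh$, then

$$\rho(U)\le C\,a^{1/(2d)}b^{1/2}. \tag{7}$$

**Lemma 3.2.** *If $U\in\mathcal B$ satisfies (N), then $\rho(U)\le C\,\mathcal E(U)^{1/2}$.*

**Proof.** By (N), there is a smooth $\zeta(x)\in[0,1]$ with $|\operatorname{supp}\zeta|<\varepsilon$ and

$$\int_{J_U}(1-\zeta)^2[U]^2|\nu_x|\,d\mathcal H\le\mathcal E(U)+\varepsilon .$$

Average $\zeta U$ and $(1-\zeta)U$ over cubes. By (6) and (7), $\rho(\zeta U)\le C_U\varepsilon^{1/(2d)}$ and $\rho((1-\zeta)U)\le C(\mathcal E(U)+\varepsilon)^{1/2}$. Let $\varepsilon\to0$. ■

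Write $y=(y',y'')\in\mathbb R^d\times\mathbb R^{s-d}$. An active point is *regular* if the first column and the $y'$ columns of (3) are independent. A given active point is regular for almost every rotation of $Y$. By Fubini's theorem we can fix a rotation for which almost all points of $J^*$ are regular.

We now define *patches*.

- If $d=1$, cover $J^*$ by countably many *sheets* $t=\phi_j(y)$. Each $\phi_j$ is a $C^1$ map from an open box into $X$, with $\partial_{y'}\phi_j\ne0$. A regular patch is $a_j(y)H(t-\phi_j(y))$. Here $a_j$ is smooth and compactly supported in the box, and $H$ is the periodic sawtooth with mean zero and unit jump at $0$.
- If $d\ge2$, a patch is $a\,1_{\{\Phi>0\}}$. Here $\Phi$ defines a covering hypersurface in a ball where $\nabla_x\Phi$ and $\nabla_y\Phi$ do not vanish, and $a$ is smooth and compactly supported in that ball. The patch is regular if, for each $y''$, the maps sending $(x,y',\theta)$ to $(x,\theta\nabla_x\Phi)$ and to $(y',\theta\nabla_{y'}\Phi)$ are diffeomorphisms from $\{\Phi=0,\ \theta\ne0\}$ onto their images. This holds in a small ball about any regular point.

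A *model field* is a finite sum of regular patches whose jumps have disjoint compact supports.

**Proposition 3.3.** *If $T$ is admissible, there are model fields $S_n$ such that $\rho(T-S_n)\to0$ and $[S_n]\to[T]1_{J^*}$ in $L^2(|\nu_x|\mathcal H)$.*

**Proof.** Choose finitely many small disjoint compact sets $K_j\subset J_T^o$ carrying all but $\varepsilon$ of $\mathcal E(T)$. We require each to lie in one hypersurface, and to consist either of regular points or of inactive points. Approximate $[T]1_{K_j}$ in $L^2$ by the jump of a patch, with support arbitrarily close to $K_j$. By Lemma 3.2, subtracting all these patches from $T$ leaves a remainder with $\rho\le C\sqrt\varepsilon$.

It remains to discard the patches $P$ attached to inactive sets, which occur only for $d\ge2$. Let $K$ be the image of the support of $[P]$ under the maps $(x,y)\mapsto(x,\pm\nu_x/|\nu_x|)$. By Sard's theorem, shrinking this support toward $K_j$ makes $|K|$ arbitrarily small. So it suffices to prove

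$$\rho(P)\le C|K|^{1/(2d)}\mathcal E(P)^{1/2}. \tag{8}$$

Take a smooth partition of unity $\zeta_Q(x)$ subordinate to cubes $Q$ of side $r$ with bounded overlap. Let $O_Q\subset\mathbb S^{d-1}$ be the closed $r$-neighborhood of the directions of $K$ over $Q$. Then $\limsup_{r\to0}\sum_Q|Q||O_Q|\le C|K|$.

Fix $r$ and expand $\zeta_QP$ in Fourier series on $Q$. Keep the frequencies $|\xi|\le h^{-1/2}$, and those with $|\xi|\le1/h$ whose direction lies in $O_Q$. The total rank is at most $(C\sum|Q||O_Q|+o(1))h^{-d}$.

For directions outside $O_Q$, the coefficients decay faster than any power of $|\xi|$, uniformly in $y$. This follows by integrating by parts tangentially to the level sets of $\Phi(\cdot,y)$ near the jump, $P$ being smooth elsewhere. Frequencies above $1/h$ are controlled by (6). By bounded overlap, the total squared error is at most $Ch(\mathcal E(P)+o(1))$. Now (7) gives (8). ■

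In particular, $\rho(T)=0$ if $\mathcal H(J^*)=0$. Applied to the difference of two admissible functions, this shows that $\kappa$, once it is known to exist, depends only on the active jumps.

### 3.2. The operator of a model field

For $d\ge2$ we use the following facts from [20, Sections 25.2–25.3]. They concern classical Fourier integral operators of order zero, with compactly supported kernels, associated with the graph of a homogeneous canonical transformation $\psi$.

- They are bounded on $L^2$. Adjoints and products correspond to inverse and composed transformations, and the identity corresponds to pseudodifferential operators.
- Moving a pseudodifferential operator across such an operator composes its symbol with $\psi$, up to an error of one order lower (Egorov's theorem).
- Modulo a smooth kernel, such an operator is a finite sum of operators with kernels
$$\int_{\mathbb R^d}e^{i(\varphi(x,\theta)-\varrho(x')\cdot\theta)}c(x,x',\theta)\,d\theta. \tag{9}$$
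Here $\varrho$ is a local chart, $c$ is a classical symbol of order zero, and $\varphi$ is a generating function of $\psi$, homogeneous of degree one in $\theta$, with $\det\partial_x\partial_\theta\varphi\neq0$.

The estimates are uniform over bounded sets of symbols and compact smooth families of phases.

Let $D=-i\nabla_x$, with negative powers of $|D|$ set to zero on constants.

**Lemma 3.4.** *On mean-zero functions, the operator $B$ of a model field equals $F|D|^{-(d+1)/2}$, up to a unitary Fourier multiplier on the right, with $F$ bounded. Moreover,*

$$W=F^*F=\int W_\omega\,d\omega,\qquad W_\omega=F_{i,y''}^*F_{j,y''},\qquad\omega=(i,j,y''), \tag{10}$$

*where $d\omega$ is counting measure times Lebesgue measure. The $W_\omega$ are uniformly bounded and vanish outside a set of finite measure.*

**Proof.** For $d=1$, put $F_{j,y''}u=(a_j\,u\circ\phi_j)(\cdot,y'')$. This is bounded by a change of variable. Integration by parts gives $B(-u')=\sum_ja_j\,u\circ\phi_j$ when $u$ has mean zero.

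For $d\ge2$, fix $y''$. Modulo a smooth function, the $j$th patch is $\frac{a_j}{2\pi}\int e^{i\theta\Phi_j}(i\theta)^{-1}d\theta$, with $\theta$ cut off near zero. It defines a Fourier integral operator $B_{j,y''}$ of order $-(d+1)/2$, associated with a graph because the patch is regular. Put $F_{j,y''}=B_{j,y''}|D|^{(d+1)/2}$.

In both cases define $(Fu)(\cdot,y'')=\sum_jF_{j,y''}u$. ■

**Proposition 3.5.** *If $T$ is admissible and $\mathcal H(J^*)>0$, then $\|T-T_M\|\ge cM^{-1/(2d)}$ for some $c>0$.*

**Proof.** By Proposition 3.3, there are a model field $S$ and a unit vector $v$ with $\int[T][S]|\nu_x\cdot v|\,d\mathcal H>0$. Polarizing Lemma 3.1 gives $\langle I_{hv}T,I_{hv}S\rangle\ge ch$ for small $h$. Lemma 3.4 gives $\sigma_m(I_{hv}S)\le Ch\,m^{-(d-1)/(2d)}$.

Let $\Pi$ be the projection on the first $M$ modes of $T$ in $L^2(Y)$. Then $\|\Pi I_{hv}S\|\le ChM^{1/(2d)}$, and

$$ch\le\|I_{hv}T\|\,\|\Pi I_{hv}S\|+2\|T-T_M\|\,\|I_{hv}S\|\le Ch^{3/2}M^{1/(2d)}+Ch^{1/2}\|T-T_M\| .$$

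Take $h=c'M^{-1/d}$ with $c'$ small. ■

The next lemma reduces the Weyl law to a computation of traces. Fix $\beta>d/2$ and put $p=d/\beta$. Choose radial functions $\chi_\varepsilon\in C_c^\infty(\mathbb R^d\setminus0)$ with $0\le\chi_\varepsilon\le|\xi|^{-\beta}$, and with $\chi_\varepsilon=|\xi|^{-\beta}$ for $\varepsilon\le|\xi|\le1/\varepsilon$. Set $A_{\varepsilon,h}=\chi_\varepsilon(hD)W\chi_\varepsilon(hD)$.

**Lemma 3.6.** *Assume that $h^d\operatorname{tr}A_{\varepsilon,h}^n$ converges as $h\to0$, for every $\varepsilon$ and every $n\ge1$. Then $m\,\sigma_m(F|D|^{-\beta})^p$ has a finite limit $\Theta$. If $f$ is bounded, Lipschitz and nondecreasing, with $f(0)=0$, then*

$$\lim_{\varepsilon\to0}\lim_{h\to0}h^d\operatorname{tr}f(A_{\varepsilon,h})=\Theta\int_0^\infty\lambda^{-p/2}f'(\lambda)\,d\lambda. \tag{11}$$

**Proof.** For fixed $\varepsilon$, the measures $h^d\sum\lambda\delta_\lambda$, summed over the eigenvalues of $A_{\varepsilon,h}$, have a common compact support and convergent moments. They therefore converge weakly. Hence

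$$N_\varepsilon(u)=\lim_{h\to0}h^d\#\{m:\sigma_m(F\chi_\varepsilon(hD))>u\}$$

exists for all but countably many $u>0$.

Let $\Theta^\pm$ be the upper and lower limits of $\eta^p\#\{m:\sigma_m(F|D|^{-\beta})>\eta\}$ as $\eta\to0$. They are finite since $F$ is bounded. The operator $F\chi_\varepsilon(hD)$ is $F|hD|^{-\beta}$ times a contraction. It differs from $F|hD|^{-\beta}$ by an operator of rank at most $C\varepsilon^dh^{-d}$ plus one of norm at most $C\varepsilon^\beta$. Therefore

$$\Theta^+(u+C\varepsilon^\beta)^{-p}-C\varepsilon^d\le N_\varepsilon(u)\le\Theta^-u^{-p}.$$

Letting $\varepsilon\to0$ along any sequence gives $\Theta^+=\Theta^-=\Theta$, and $N_\varepsilon(u)\to\Theta u^{-p}$ almost everywhere. The inner limit in (11) is $\int N_\varepsilon(\sqrt\lambda)f'(\lambda)\,d\lambda$. Dominated convergence applies because $p<2$. ■

## 4. Time-dependent fields

Let $d=1$. A change of variable in (10) gives $W_\omega u=c_\omega\cdot u\circ\psi_\omega$, where, with $y''$ fixed,

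$$\psi_\omega=\phi_j\circ\phi_i^{-1},\qquad c_\omega=\frac{a_ia_j}{|\partial_{y'}\phi_i|}\circ\phi_i^{-1}.$$

We consider the local diffeomorphisms $\psi_\omega$ for all pairs of sheets. A pair $(t,t')$ is *atomic* if $\{\omega:\psi_\omega(t)=t'\}$ has positive measure. We repeatedly use the fact that two $C^1$ functions of one variable have equal derivatives at all but countably many points where they coincide.

### 4.1. Linked times

**Lemma 4.1.** *There are a countable family $\mathcal F$ of local $C^1$ diffeomorphisms, containing the identity and stable under composition and inversion, and an $\mathcal F$-invariant set $X_0$ of full measure, with the following properties. For $t\in X_0$, the orbit of $t$ contains all its atomic partners and all times of $X_0$ linked to it. Members of $\mathcal F$ that agree at $t$ have the same derivative there.*

**Proof.** Since $d\omega$ is $\sigma$-finite, each $t$ has countably many atomic partners. Draw $\omega_1,\omega_2,\dots$ independently from a probability equivalent to $d\omega$. For fixed $t$, almost surely every partner is some $\psi_{\omega_n}(t)$. By Fubini's theorem, one sequence has this property for almost every $t$. Let it generate $\mathcal F$.

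Discard the exceptional times, and the countably many where two members of $\mathcal F$ agree with different derivatives. Discard also the null set of times for which $g_t\notin L^2$, or for which the sheets fail to cover $\mathcal H^{s-1}$-almost all of $\Gamma_t$ with the correct normal. Finally discard all images of these times under $\mathcal F$. Among the remaining times, linked pairs are atomic, because each level set of a sheet is a $C^1$ graph over $y''$. ■

The same fact on derivatives shows that, almost everywhere, the rates $\dot r$ do not depend on $\mathcal F$.

The family $\mathcal F$ acts on $Z=X_0\times(0,\infty)$ by

$$(t,\xi)\mapsto(\psi(t),\ \xi/|\psi'(t)|),$$

and preserves $dz=dt\,d\xi$. For measurable, uniformly bounded families of operators on the $\ell^2$ spaces of the orbits, put $\tau(A)=\int_ZA_{zz}\,dz$. Splitting the orbit relation into graphs and changing variables gives

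$$\tau(C^*C)=\tau(CC^*). \tag{12}$$

**Lemma 4.2.** *Let $S$ be a model field, with front vectors $g^S_t$. Let $\mathcal A_\varepsilon$ be the Gram matrix, on each orbit, of the vectors $\chi_\varepsilon(\xi)g_t^S$. Its absolute row sums are uniformly bounded, and*

$$\lim_{h\to0}h\operatorname{tr}A_{\varepsilon,h}^n=\pi^{-1}\tau(\mathcal A_\varepsilon^n),\qquad n\ge1 .$$

**Proof.** The quantity $|\langle g^S_t,g^S_{t'}\rangle|$ is at most a constant times the measure of the $\omega$ with $\psi_\omega(t)=t'$, among the finitely many sheets used by $S$. This bounds the row sums.

Write $\chi=\chi_\varepsilon$ and $K(v)=(2\pi)^{-1}\int\chi^2(\xi)e^{iv\xi}d\xi$. Fix $\omega_1,\dots,\omega_n$. The periodic translates of $K$ contribute negligibly, so that, with $t_{n+1}=t_1$,

$$h\operatorname{tr}\prod_{l=1}^nW_{\omega_l}\chi^2(hD)=h^{1-n}\int\prod_{l=1}^nc_{\omega_l}(t_l)\,K\Big(\frac{\psi_{\omega_l}(t_l)-t_{l+1}}h\Big)dt_1\cdots dt_n+o(1).$$

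Substitute $t_{l+1}=\psi_{\omega_l}(t_l)-hv_l$ for $l<n$. The integrand is then dominated by $C\prod_{l<n}|K(v_l)|$.

Let $\Psi=\psi_{\omega_n}\circ\dots\circ\psi_{\omega_1}$. Where $\Psi(t_1)\ne t_1$, the last factor tends to zero. At almost every fixed point we have $\Psi'=1$. There the argument of the last factor tends to $-\sum_{l<n}v_l/t_{l+1}'$, where now $t_{l+1}=\psi_{\omega_l}(t_l)$ and $t_l'=dt_l/dt_1$. By Fourier inversion, the limit is

$$\frac1\pi\int_{\Psi(t_1)=t_1}\int_0^\infty\prod_{l=1}^nc_{\omega_l}(t_l)\,\chi^2(\xi/|t_l'|)\,d\xi\,dt_1. \tag{13}$$

Since $\chi(hD)$ has rank $O(1/h)$, the normalized traces are uniformly bounded. We may thus integrate (13) in $\omega_1,\dots,\omega_n$.

Closed paths whose last step is not atomic form a null set, by Fubini's theorem in $\omega_n$. The same holds for every step, since a cyclic shift of the path preserves null sets. Hence almost every closed path lies in one orbit, with $|t_l'|=\dot t_l$.

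Almost everywhere on the overlap of two level sets, $\nabla\phi_i$ and $\nabla\phi_j$ are parallel. There $|\psi_\omega'(t)|=V(t,y)/V(r,y)$, with $r=\psi_\omega(t)$. Moreover $dy''/|\partial_{y'}\phi_i|=V\,d\mathcal H^{s-1}$ on a level set. So, for almost every $t$ and all $r$ in its orbit,

$$\int_{\psi_\omega(t)=r}c_\omega(t)\,d\omega=\dot r^{1/2}\langle g_t^S,g_r^S\rangle .$$

The factors $\dot r^{1/2}$ cancel around a closed path. Summing over closed paths gives the diagonal entry of $\mathcal A_\varepsilon^n$. ■

### 4.2. Identification of the constant

**Proof of Theorem 2.4.** Put $\beta=k+1$, so that $p=1/\beta$. Let $\partial_t^{-k}$ be the periodic multiplier $(i\xi)^{-k}$, set to zero on constants. The function $T-\partial_t^{-k}U$ is a polynomial of degree at most $k$ in $t$, hence has finite rank.

Take model fields $S_n$ for $U$ from Proposition 3.3. By Lemmas 3.4, 3.6 and 4.2, $m^\beta\sigma_m(\partial_t^{-k}S_n)$ has a limit $\Theta_n^\beta$. By (2),

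$$\limsup_m m^\beta\sigma_m\big(\partial_t^{-k}(U-S_n)\big)\le C\rho(U-S_n)\to0 .$$

Lemma 2.1 yields $m^\beta\sigma_m(T)\to\Theta^\beta$, with $\Theta=\lim\Theta_n$.

To identify $\Theta$, take $f(\lambda)=\lambda/(1+\lambda)$ and

$$c_\beta=\int_0^\infty\lambda^{-p/2}f'(\lambda)\,d\lambda=\int_0^\infty f(\xi^{-2\beta})\,d\xi .$$

For $z=(t,\xi)$, set $v_z=\xi^{-\beta}g_t$ and $v_z^n=\chi_{\varepsilon_n}(\xi)g_t^{S_n}$. Let $\mathcal A_n$ be the Gram matrix of $v^n$. By the coarea formula, $\int\|g_t-g_t^{S_n}\|^2dt=\mathcal E(U-S_n)\to0$. Also, $\int_0^\infty\min(a^2\xi^{-2\beta},1)\,d\xi=Ca^{1/\beta}$. If $\varepsilon_n\to0$ fast enough, we therefore have

$$\int_Z\min(\|v_z-v_z^n\|^2,1)\,dz\to0,\qquad \pi^{-1}\tau(f(\mathcal A_n))\to c_\beta\Theta .$$

The second limit follows from (11) and Lemma 4.2, after approximating $f(\lambda)/\lambda$ by polynomials.

Proposition A.1 of the Appendix now gives

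$$c_\beta\Theta=\frac1\pi\int_X\int_0^\infty\inf_E f(\xi^{-2\beta}\mathcal G_{t,E})_{tt}\,d\xi\,dt .$$

Here $E$ may be restricted to $[t]$, since vectors from distinct link classes are orthogonal. By (15) below, the expression under the infimum decreases as $E$ grows. The infimum therefore commutes with the integral in $\xi$. By the spectral theorem,

$$\int_0^\infty f(\xi^{-2\beta}\mathcal G)\,d\xi=c_\beta\,\mathcal G^{1/(2\beta)},$$

and (5) follows.

If $J_U^o$ is null, then $\Theta=0$. Conversely, assume $\Theta=0$. By (1), there are projections $\Pi$ of rank $M$ in $L^2(Y)$ that reproduce the time mean of $U$ and satisfy $\|(1-\Pi)\partial_t^{-k}U\|=o(M^{-k-1/2})$. Splitting the frequencies at $LM$ and using (6), we obtain

$$\|(1-\Pi)U\|\le(LM)^k\,o(M^{-k-1/2})+C(LM)^{-1/2}.$$

Since $L$ is arbitrary, $\|U-U_M\|=o(M^{-1/2})$. Proposition 3.5 shows that $J_U^o$ is null. ■

Theorem 2.3 for $d=1$ follows by taking $k=0$ and using (1). The choice $E=\{t\}$ gives (4), because $q(t,\pm1)=\|g_t\|^2$. For an echo-free covering, almost every class is a singleton, and equality holds.

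## 5. Fields with several parameters

Let $d\ge2$ and $\beta=(d+1)/2$, and fix a model field $S$. Each $W_\omega$ is associated with a canonical transformation $\psi_\omega$. For $i=j$ it is the identity. For $i\ne j$ it changes the base point $x$, because the two jumps have disjoint supports.

**Lemma 5.1.** *For fixed $\omega_1,\dots,\omega_n$, the quantity $h^d\operatorname{tr}\prod_lW_{\omega_l}\chi_\varepsilon^2(hD)$ converges. Its limit is zero if the fixed points of $\psi_{\omega_1}\circ\dots\circ\psi_{\omega_n}$ form a null set. Both assertions remain true if factors $b(x,hD)$ are inserted, with $b$ smooth and compactly supported in $\{\xi\ne0\}$.*

**Proof.** Move all the cutoffs to the right by Egorov's theorem. The symbols $h^{-1}b(x,h\xi)$ are bounded in the class of order one, so each move costs $O(h)$ in norm. The rightmost cutoff has rank $O(h^{-d})$, so the trace changes by $O(h^{1-d})$.

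Represent the product of the $W_{\omega_l}$ by (9) and rescale $\theta$ by $h$. Up to $o(1)$, the normalized trace is a finite sum of integrals

$$\iint e^{i\Xi(x,\theta)/h}c_0(x,\theta)\,dx\,d\theta,\qquad\Xi=\varphi(x,\theta)-\varrho(x)\cdot\theta,$$

where $c_0$ is smooth, compactly supported and independent of $h$.

On $\{\nabla\Xi\ne0\}$, the image of $c_0\,dx\,d\theta$ under $\Xi$ is absolutely continuous. This part tends to zero by the Riemann–Lebesgue lemma. On the critical set, Euler's identity gives $\Xi=0$. Hence the limit is $\iint_{\nabla\Xi=0}c_0$. The local diffeomorphism $(x,\theta)\mapsto(x,\nabla_x\varphi)$ sends critical points to fixed points, which proves the second assertion. ■

**Proof of Theorem 2.3 for $d\ge2$.** Integrate Lemma 5.1 over the $\omega_l$, by dominated convergence. Lemma 3.6 then gives the Weyl law for $S$, with $\kappa=\Theta^{1/p}$ and $p=2d/(d+1)$. Proposition 3.3 and Lemma 2.1 extend it to $T$, and (1) gives the asymptotics of the error. The positivity criterion follows from Propositions 3.3 and 3.5.

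The densities $q$ of the model fields converge in $L^1$ to that of $T$. It therefore suffices to prove (4), and its equality case, for $S$.

The terms $i=j$ of (10) form a pseudodifferential operator $W^0$. Let $w$ be its principal symbol. The kernel of $B_{j,y''}^*B_{j,y''}$ has phase $\theta\Phi_j(x,y)-\theta'\Phi_j(x',y)$. At principal order, integration in $\theta'$ produces $2\pi\delta(\Phi_j)$, and the phase becomes $\theta\nabla_x\Phi_j\cdot(x-x')$. Thus $(2\pi)^{-d}w|\xi|^{-2\beta}dx\,d\xi$ is the image of $(2\pi)^{-1}[S]^2\theta^{-2}d\mathcal H\,d\theta$ under $(x,y,\theta)\mapsto(x,\theta\nu_x)$. In polar coordinates this reads $w=(2\pi)^{d-1}q$. The right side of (4) is therefore $\Theta_0^{1/p}$, where

$$\Theta_0=(2\pi)^{-d}\,\big|\{(x,\xi):w|\xi|^{-2\beta}>1\}\big| .$$

Let $Q=b(x,hD)^*b(x,hD)$, with $b$ as in Lemma 5.1 and $0\le b<1$. For small $h$ we have $0\le Q\le1$. Computing in an eigenbasis of $A_{\varepsilon,h}$ gives

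$$\operatorname{tr}\min(A_{\varepsilon,h},1)\le\operatorname{tr}Q+\operatorname{tr}\big((1-Q)A_{\varepsilon,h}\big).$$

By Lemma 5.1, the terms $i\ne j$ do not contribute to the limit. The right side, multiplied by $h^d$, tends to $(2\pi)^{-d}\iint(b^2+(1-b^2)\chi_\varepsilon^2w)$. Letting $b$ approach the indicator of $\{\chi_\varepsilon^2w>1\}$, we obtain

$$\lim_{h\to0}h^d\operatorname{tr}\min(A_{\varepsilon,h},1)\le(2\pi)^{-d}\iint\min(\chi_\varepsilon^2w,1)\,dx\,d\xi. \tag{14}$$

As $\varepsilon\to0$, the right side tends to $\Theta_0\int_0^1\lambda^{-p/2}d\lambda$. By (11), $\Theta\le\Theta_0$.

Assume now that $S$ is built on an echo-free family. Suppose that $\psi_{(i,j,y'')}(z)=z'$, with $i\ne j$, for a set of $y''$ of positive measure. For each of $z$ and $z'$, the values of $y$ at which the relevant hypersurface has that base point and $x$-normal direction form a smooth graph over $y''$. The two graphs meet in positive measure, so they are tangent at almost every common point. Both vectors $\nu_y$ are orthogonal to the common tangent space and have parallel $y'$ components. They are therefore parallel, and $z,z'$ define echoes.

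By Fubini's theorem, $\psi_{\omega_1}\circ\psi_{\omega_2}$ thus has a null fixed set for almost all pairs of indices with $i\ne j$. Lemma 5.1 yields

$$h^d\,\|\chi_\varepsilon(hD)(W-W^0)\chi_\varepsilon(hD)\|_{HS}^2\to0 .$$

The limiting moments are then those of $W^0$, namely $(2\pi)^{-d}\iint(\chi_\varepsilon^2w)^n$. So (14) is an equality, and $\Theta=\Theta_0$. ■

**Remark 5.1.** Let $T(x,y)=1_K(y-x)$, where $K\subset\mathbb R^d$ is a smooth bounded domain and $X+\overline K\subset Y$. Condition (3) means that the Gauss curvature of $\partial K$ is not zero, which holds on a nonempty open set. Hence $\|T-T_M\|\sim cM^{-1/(2d)}$ with $c>0$, whatever the shape of $K$.

## 6. Shocks, temperatures and potentials

### 6.1. Conservation laws

**Corollary 6.1.** *Let $u$ be a bounded BV weak solution of a system $\partial_tu+\operatorname{div}_y\mathbf f(u)=0$ on $(0,b)\times Y$, with $\mathbf f$ Lipschitz. Then $\sqrt M\,\|u-u_M\|$ converges to the constant (5) with $k=0$. The limit vanishes if and only if almost all discontinuities are stationary.*

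**Proof.** Place the components of $u$ on disjoint translates of $Y$ to obtain a scalar field. The Rankine–Hugoniot relation $[u]\nu_t+[\mathbf f(u)]\nu_y=0$ excludes $\nu_y=0$ at almost every jump point. Thus (N) holds and Theorem 2.4 applies. ■

The Kolmogorov $M$-width of the trajectory in $L^2(Y)$ is at least $b^{-1/2}\|u-u_M\|$. Any moving discontinuity of positive measure therefore forces the Kolmogorov barrier, regardless of the rest of the solution.

**Remark 6.1.** Links do change the constant. For the indicator of the unit disc in $(-1,1)^2$, we have $[t]=\{t,-t\}$, $g_{-t}=-g_t$ and $\|g_t\|^2=2|t|(1-t^2)^{-1/2}$. Formula (5) gives

$$\lim_m m\sigma_m=\frac2\pi\int_0^1t^{1/2}(1-t^2)^{-1/4}dt\approx0.539 .$$

This is smaller than the bound (4) by a factor $\sqrt2$.

### 6.2. Heat and Poisson equations

Separated heat sources were analyzed in [1]. We can now treat general bounded BV sources in one space dimension.

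**Corollary 6.2.** *Let $\partial_tT-\partial_x^2T=S$ in $(0,\pi)\times(0,b)$, with zero initial and Dirichlet data and $S\in BV\cap L^\infty$. Then $m^3\sigma_m(T)\to\Theta^3$. Here $\Theta$ is given by (5) for $U=S$ and $k=2$, with the space variable as first variable. The limit is positive if and only if $\mathcal H(J_S^o)>0$.*

**Proof.** Let $T^0$ solve $-\partial_x^2T^0=S$ with Dirichlet conditions. Theorem 2.4 applies to $T^0$. Extend $S$ by zero in time, and take the sine series in $x$ and the Fourier transform in $t$. The multiplier defining $T-T^0$ satisfies

$$\Big|\frac1{i\lambda+n^2}-\frac1{n^2}\Big|\le n^{-8/3}|\lambda|^{1/3}.$$

The increment bound of Lemma 3.1, applied in time, gives $S\in H^{1/3}(\mathbb R;L^2)$. Truncating the sine series then shows that $\sigma_m(T-T^0)=O(m^{-19/6})=o(m^{-3})$. Lemma 2.1 concludes the proof. ■

Consider next the Dirichlet problem for Poisson's equation in a square, with a smooth charge density $\gamma$ on a smooth closed interior curve. The $x$-derivative of the potential is piecewise smooth, with jump $-\gamma|\nu_x|$. Theorem 2.4 with $k=1$ gives the limit of $m^2\sigma_m$. It also applies to the source $\delta_{y-x}$ on $(0,\pi)^2$, where the jump is $-1/2$, and gives $m^2\sigma_m\to1/2$. This agrees with the explicit expansion in [1, Eq. (12)].

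### 6.3. A field without a Weyl law

Condition (N) is a weak Sard property, and such properties can fail in low regularity (see [21]). Here its failure can destroy the limit.

**Proposition 6.3.** *There is an indicator function $T\in BV((0,2)\times(0,1)^3)$ such that both $\sqrt2/\pi$ and $2/\pi$ are limit points of $m\sigma_m(T)$.*

**Proof.** Let $\mathcal P$ be the weakly compact set of probabilities on $[0,1]^2$ with uniform marginals. If $(\phi_1(y),\phi_2(y))$ has law $\mu\in\mathcal P$, set

$$T(t,y)=1_{\{\phi_1(y)<t<1\}}+1_{\{1+\phi_2(y)<t<2\}}.$$

The kernel of $B^*B$ depends only on the distribution function of $\mu$. It varies continuously in $L^2$ with $\mu$, so each $\sigma_m$ is continuous on $\mathcal P$.

Suppose first that $\mu$ is carried by the graph of a bijection translating finitely many intervals. We may compute with $Y=(0,1)$. Almost every class has two elements, and all entries of its Gram matrix equal one. So (5) gives $m\sigma_m\to\sqrt2/\pi$.

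Suppose next that $\mu$ has a density $\gamma$ that is constant on the cells of a grid. We may compute with $Y=(0,1)^2$, $\phi(y)=y$ and the field $\sqrt{\gamma(y)}\,T$. There are no links between distinct times, and $\|g_t\|=1$. So $m\sigma_m\to2/\pi$.

The first class is dense in $\mathcal P$ by [22], and the second is dense by averaging over cells. For each of the two constants $c$ and each $n$, the set of $\mu$ such that $|m\sigma_m-c|<1/n$ for some $m\ge n$ is thus open and dense. Baire's theorem provides a $\mu$ with both limit points.

It remains to realize this $\mu$ by a BV map $\phi$ on $(0,1)^3$. Identify the cube with $(0,1)$ by interleaving binary digits. Assign to the dyadic squares $Q$ nested partitions of $(0,1)$ into intervals of lengths $\mu(Q)$. Let $A_Q$ be the corresponding subsets of the cube. Each $A_Q$ is a union of dyadic cubes of volume at most $\mu(Q)$, with at most fourteen in each generation. Its perimeter is therefore at most $C\mu(Q)^{2/3}$.

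For the squares of generation $n$, let $\phi^n$ equal the center of $Q$ on $A_Q$. By Hölder's inequality,

$$\|\phi^{n+1}-\phi^n\|_{BV}\le C\,2^{-n}\,4^{n/3}.$$

This is summable, so $\phi^n$ converges in $BV$ to a map with law $\mu$. Subgraphs of BV functions have finite perimeter, hence $T\in BV$. ■

## 7. Conclusion

For admissible BV fields, the KL truncation error at order $M^{-1/(2d)}$ is determined by the active jumps alone. When one variable is scalar, the constant is given by a formula in Gram matrices, with no smoothness assumption on the fronts. For several parameters we have assumed smooth jump hypersurfaces, and our closed formula requires the absence of echoes. When the constant vanishes, the results do not determine the true, faster rate.

## Appendix. Traces of some Gram matrices

We keep the space $Z$, the trace $\tau$ and the function $f(\lambda)=\lambda/(1+\lambda)$ of Section 4. All scalar products below are measurable along orbits. For a family of vectors $v=(v_z)$, put

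$$\mathcal K_z(v)=\inf_c\Big\{\Big\|\sum_{z'}c_{z'}v_{z'}\Big\|^2+\|\delta_z-c\|_{\ell^2}^2\Big\}, \tag{15}$$

where $c$ is finitely supported in the orbit of $z$. If the support is restricted to a finite set $E\ni z$, the minimum is $f(\mathcal A_E)_{zz}$, where $\mathcal A_E$ is the Gram matrix on $E$. If the full Gram matrix $\mathcal A$ is bounded, then $\mathcal K_z(v)=f(\mathcal A)_{zz}$. In all cases $\mathcal K_z(v)\le\min(\|v_z\|^2,1)$.

Let $A\ge0$ be bounded, $C$ a contraction and $Q$ an orthogonal projection. By (12) and the operator monotonicity of $f$,

$$\tau(C^*AC)\le\tau(A),\qquad \tau(f(QAQ))=\tau(f(A^{1/2}QA^{1/2}))\le\tau(f(A)). \tag{16}$$

**Proposition A.1.** *Assume that*

$$\int_Z\min(\|v_z\|^2,1)\,dz<\infty,\qquad\eta_n=\int_Z\min(\|v_z-v_z^n\|^2,1)\,dz\to0 .$$

*Assume also that, for each $n$, the Gram matrix $\mathcal A_n$ of $v^n$ has uniformly bounded absolute row sums. Then $\tau(f(\mathcal A_n))\to\int_Z\mathcal K_z(v)\,dz$.*

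**Proof.** It suffices to treat subsequences with $\sum\eta_n<\infty$. Then $v^n\to v$ at every point of almost every orbit, so $\limsup\mathcal K_z(v^n)\le\mathcal K_z(v)$. These functions have a common integrable majorant. Fatou's lemma gives

$$\limsup_n\tau(f(\mathcal A_n))\le\int_Z\mathcal K_z(v)\,dz .$$

For the reverse inequality, fix $n$. Let $Z_n=\{z:\|v_z-v_z^n\|\le1\}$, whose complement has measure at most $\eta_n$. Let $Q$ be multiplication by $1_{Z_n}$.

Let $\mathcal A^{(l)}$ retain the entries of $\mathcal A_n$ corresponding to the first $l$ members of $\mathcal F$ and their inverses. These symmetric matrices have finitely supported columns. By Schur's test their norms are bounded by some $L$, and they converge strongly to $\mathcal A_n$. Choose polynomials $P_l$ with $|P_l|\le1$ on $[-L,L]$ that converge uniformly there to $(1+|\lambda|)^{-1}$. The contractions

$$C_l=Q\,P_l(Q\mathcal A^{(l)}Q)$$

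have finitely supported columns and converge strongly to $Q(1+Q\mathcal A_nQ)^{-1}$. Testing (15) with $c=C_l\delta_z$ gives, for $z\in Z_n$,

$$\mathcal K_z(v)^{1/2}\le \big(f(Q\mathcal A_nQ)_{zz}\big)^{1/2}+\liminf_lR_l(z),\qquad R_l(z)=\Big\|\sum_{z'}(C_l)_{z'z}(v_{z'}-v^n_{z'})\Big\| .$$

We claim that $\int R_l^2\,dz\le\eta_n$. For each $m$, the vectors $(v_z^m-v_z^n)1_{Z_n\cap Z_m}(z)$ have a bounded Gram matrix, to which the first inequality of (16) applies. As $m\to\infty$, they converge to $(v_z-v_z^n)1_{Z_n}(z)$ almost everywhere and in mean square. Since the columns of $C_l$ are finitely supported, Fatou's lemma proves the claim.

Outside $Z_n$ we use $\mathcal K_z\le1$. Fatou's lemma, Minkowski's inequality and the second part of (16) now give

$$\int_Z\mathcal K_z(v)\,dz\le\eta_n+\Big(\tau(f(\mathcal A_n))^{1/2}+\eta_n^{1/2}\Big)^2 .$$

Let $n\to\infty$. ■
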